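# On the number of star paths in convergent scatter search with directional rounding for 0–1 mixed integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Convergent Scatter Search of Todosijević, Hanafi and Glover (2022) solves a 0–1 mixed integer program by directionally rounding finitely many line segments of a cutting plane. We determine the worst-case order of the number of segments required. Suppose there are $n$ binary variables, of which $f\ge1$ are fractional at the base point. For any convex region whose binary coordinates lie in $[0,1]$, all roundings that involve no tie breaking lie on the star paths of $O(2^n/\sqrt f)$ segments inside the region. For the section of the LP relaxation by a cutting plane, these roundings include every feasible solution. If the region has $\nu$ roundings in all, the bound improves to $O\big(\nu\sqrt{(1+\ln(2^n/\nu))/f}\big)$. For all $2\le f\le n$, explicit programs attain these bounds up to a constant factor. We obtain two randomized, finitely convergent variants of scatter search. The first meets the bound in expectation. The second meets it in expectation up to a factor $O(1+\ln f)$, using polynomial space and polynomial time per star path.

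*Keywords:* Scatter search; Convergence; Star path; Directional rounding; Lopsided set

## 1. Introduction

Optimization models that combine yes-or-no decisions with continuous quantities lead to 0–1 mixed integer programs (MIP). We consider the form

$$\begin{array}{ll}\text{minimize}&cx\\ \text{s.t.}&Ax\le b\\ &x_j\in\{0,1\},\quad j\in I,\end{array}\tag{1}$$

with rational data, $n=|I|$ binary variables and any number of continuous variables. Let $\overline X$ be the feasible set of the LP relaxation. We assume that the relaxation has a rational optimal solution $x^*$, and that
$$F=\{j\in I:0<x^*_j<1\}$$
has $f\ge1$ elements, since otherwise $x^*$ solves (1). Let $\pi x\le\pi_0$ be a rational inequality that is valid for (1) and violated by $x^*$. We call $\{x\in\overline X:\pi x=\pi_0\}$ the *cut region*.

Many heuristics for (1) turn fractional points into binary ones, among them the Feasibility Pump [9] and OCTANE [3]. Scatter Search [12] does so by combining reference points. In Glover's version for 0–1 programs [13], the segment joining two reference points is rounded directionally from $x^*$, which gives a sequence of binary vectors called a star path.

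Todosijević, Hanafi and Glover [18] developed this idea into an exact method, which removes truncated cones from the cut region one after another. Their Theorems 4.1 and 4.2 state that each cone can be rounded by means of finitely many segments, and they deduce convergence from the shrinking of the region. They bound neither the number of iterations nor the total number of segments, and they point out the large memory requirement of the method. We know of no later estimate.

Results from other areas give partial answers. The cells of a hyperplane arrangement can be enumerated one at a time [2], which amounts to using up to $2^n$ segments. The whole $n$-cube can be covered by $O(2^n/n)$ shortest paths [10], but these paths need not come from segments of a given region. A family closed under taking subsets can be covered by $\binom n{\lfloor n/2\rfloor}$ of its own chains, using the symmetric chain decomposition [6]. The orthants met by a convex set, studied by Lawrence [16] and in the theory of lopsided sets [4,5,7], need not form such a family. We show that a bound of the same order holds for every convex set.

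For a region with $\nu\ge 1$ roundings, put
$$\Phi=\nu\sqrt{\frac{1+\ln(2^n/\nu)}{f}}\ \le\ \frac{2^n}{\sqrt f}.\tag{2}$$
Our contributions are the following.

- We replace the finiteness statement of [18] by a bound. For any convex region with binary coordinates in $[0,1]$, $O(\Phi)$ segments of the region generate all its tie-free roundings (Theorem 4.1). No nondegeneracy is assumed.
- We give two variants of Convergent Scatter Search that always solve (1). Their expected numbers of star paths are $O(\Phi)$ and $O((1+\ln f)\Phi)$. The second uses polynomial space and polynomial time per star path (Theorem 4.2).
- For all $2\le f\le n$, we exhibit programs for which $\Omega(\Phi)$ segments of the cut region are needed to generate just its feasible roundings. For some of these programs this number is $\Omega(2^n/\sqrt f)$ (Theorem 4.3).

All implied constants are absolute. The bounds count star paths, and they do not reduce the worst-case number of binary vectors evaluated below order $2^n$.

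Section 2 relates star paths to chains in subcubes. Section 3 proves the covering theorem for such chains. Section 4 presents the algorithms, their convergence, the lower bound and an example. Section 5 gives conclusions.

## 2. Generating star paths inside a convex region

This section identifies sequences of binary vectors that are star paths of segments in the region, whatever its shape.

### 2.1. Basic notations

All points considered have their coordinates indexed by $I$ in $[0,1]$. Following [13,18], a *directional rounding* of $y$ from $x^*$ is a vector $z\in\{0,1\}^I$ with
$$z_j=\begin{cases}0&\text{if }y_j<x^*_j,\\ 1&\text{if }y_j>x_j^*,\\ x^*_j&\text{if }y_j=x^*_j,\ j\notin F,\\ 0\text{ or }1&\text{if }y_j=x^*_j,\ j\in F.\end{cases}$$
The point $y$ is *tie-free* if the last case does not occur. For a set $P$, let $\delta(x^*,P)$ be the set of all roundings of points of $P$, with ties broken in every possible way. Let $\delta^\circ(x^*,P)$ be the set of roundings of its tie-free points. The *star path* of a segment $[y',y'']$ is $\delta(x^*,[y',y''])$, where $y'=y''$ is allowed.

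The next lemma restates an observation of [13,18]. It shows that roundings obtainable only through ties can be ignored when solving (1).

**Lemma 2.1.** *If $P$ is the cut region and $x$ is feasible for (1), then $x_I\in\delta^\circ(x^*,P)$.*

**Proof.** Since $\pi x\le\pi_0<\pi x^*$, the point $y=x^*+\lambda(x-x^*)$ lies in $P$ for some $0<\lambda\le1$. The vectors $y-x^*$ and $x-x^*$ have the same signs. Hence $y$ is tie-free and rounds to $x_I$. □

For $z\in\{0,1\}^F$, define the open orthant
$$O_z=\{y\in\mathbb R^F:(2z_i-1)y_i>0\text{ for all }i\in F\}.$$
For $K\subseteq\mathbb R^F$, put
$$L(K)=\{z:K\cap O_z\ne\emptyset\},\qquad \overline L(K)=\{z:K\cap\overline{O}_z\neq\emptyset\}.$$

Let $P$ be convex. For $u\in\{0,1\}^{I\setminus F}$, let $P_u$ consist of the points of $P$ that round to $u$ on $I\setminus F$, and let $K_u=\{(y-x^*)_F:y\in P_u\}$. These sets are convex, every segment of $K_u$ is the image of a segment of $P_u$, and
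$$\delta^\circ(x^*,P)=\bigcup_u\{u\}\times L(K_u),\qquad \delta(x^*,P)=\bigcup_u\{u\}\times\overline L(K_u).\tag{3}$$
We may therefore work with one convex set $K\subseteq\mathbb R^F$ at a time.

We write $d$ for the Hamming distance, $\mathbf e_i$ for a unit vector, and $z^R$ for $z$ with the coordinates in $R$ complemented. The *subcube* $Q(z,T)$ is $\{z^R:R\subseteq T\}$. We abbreviate $T\cup\{j\}$ to $T+j$.

### 2.2. Definition and properties of admissible chains

An *admissible chain* for $K$ is a sequence
$$z,\ z^{\{i_1\}},\ z^{\{i_1,i_2\}},\ \dots,\ z^{\{i_1,\dots,i_s\}}$$
with $s\ge0$ distinct indices, such that the whole subcube $Q(z,\{i_1,\dots,i_s\})$ is contained in $L(K)$.

The following criterion is a standard separation argument (compare [16]). Put
$$K(z,T)=\{y\in K:(2z_i-1)y_i>0\text{ for all }i\in F\setminus T\}.$$

**Lemma 2.2.** *For convex $K$, we have $Q(z,T)\subseteq L(K)$ if and only if the projection of $K(z,T)$ on $\mathbb R^T$ contains a neighborhood of the origin.*

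**Proof.** Sufficiency and the case $T=\emptyset$ are immediate. If $Q(z,T)\subseteq L(K)$, the projection is convex and meets every open orthant of $\mathbb R^T$. If the origin were not interior to it, some $w\ne0$ would satisfy $wy\le0$ on it. This fails in an orthant whose signs agree with those of the nonzero entries of $w$. □

**Lemma 2.3.** *For every admissible chain of a convex set $K$, there is a segment $[y',y'']\subseteq K$ such that both $L([y',y''])$ and $\overline L([y',y''])$ equal the chain.*

**Proof.** Let $T=\{i_1,\dots,i_s\}$. By Lemma 2.2, for small $\varepsilon>0$ there are $y',y''\in K(z,T)$ with
$$y'_{i_k}=\varepsilon(2z_{i_k}-1)k,\qquad y''_{i_k}=\varepsilon(2z_{i_k}-1)(k-s-1),\qquad 1\le k\le s.$$
Along $(1-\lambda)y'+\lambda y''$, coordinate $i_k$ changes sign at $\lambda=k/(s+1)$. The coordinates outside $T$ never vanish. □

Thus an admissible chain for $K_u$ gives the star path of a segment in $P_u$, independently of the tie-breaking rule.

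### 2.3. Efficient procedure for rounding a subcube

The next lemma is the Hamming code construction used for covering hypercubes by shortest paths (see [10]).

**Lemma 2.4.** *A subcube of dimension $r$ contained in $L(K)$ can be partitioned into at most $2^{r+1}/(r+1)$ admissible chains. They can be listed with polynomial delay and space.*

**Proof.** Identify the subcube with $\mathbb F_2^r$. Put $k=\lfloor\log_2(r+1)\rfloor$ and $s=2^k-1\le r$. List $\mathbb F_2^k$ as $b_0=0,b_1,\dots,b_s$. Define a linear map $H$ by $H\mathbf e_i=b_i-b_{i-1}$ for $i\le s$, and $H\mathbf e_i=0$ for $i>s$.

The chain $0,\mathbf e_1,\dots,\mathbf e_1+\dots+\mathbf e_s$ meets each coset of $\ker H$ exactly once. Its translates by $\ker H$ therefore partition the subcube. There are $2^{r-k}\le2^{r+1}/(r+1)$ of them, and they are listed from a basis of $\ker H$. □

**Lemma 2.5.** *If $P$ is the cut region, the following can be done in time polynomial in the size of (1), $x^*$ and the cut:*

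*(a) decide whether a partial 0–1 assignment extends to a member of $\delta^\circ(x^*,P)$;*

*(b) decide whether $Q(z,T)\subseteq L(K_u)$;*

*(c) find a segment of $P_u$ realizing a given admissible chain for $K_u$.*

**Proof.** A system of weak and strict linear inequalities is solved by one linear program, which maximizes a common slack of at most 1 in the strict inequalities.

For (a), the points of $P$ that give the prescribed values without ties form the solution set of such a system. Being convex, this set contains a tie-free point exactly when it is nonempty and lies in none of the hyperplanes $y_j=x^*_j$, $j\in F$. This requires at most $2f$ systems.

For $T=\emptyset$, tasks (b) and (c) require one system. Otherwise, the condition of Lemma 2.2 says that the projection contains a positive multiple of each vector $\pm\mathbf e_i$, $i\in T$. This requires $2|T|$ systems. Convex combinations of their solutions project onto every vector whose $\ell_1$-norm is at most the least of these multiples. They provide the endpoints required in Lemma 2.3. □

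## 3. Fundamental analysis of chain covers

Fix a convex set $K\subseteq\mathbb R^F$ with $L=L(K)\ne\emptyset$. Put
$$m=|\overline L(K)|,\qquad t=\lfloor\sqrt f\rfloor,\qquad \varphi(\mu)=\mu\sqrt{\frac{1+\ln(2^f/\mu)}f},\qquad\varphi(0)=0.$$
Differentiation shows that $\varphi$ is increasing and concave on $[0,2^f]$.

We shall cover $L$ by $O(\varphi(m))$ admissible chains. We first select starting points by lexicographic minimization. We then cover almost all of $L$ fractionally by random chains leaving these points. Finally we make the cover integral at the cost of a constant factor.

### 3.1. Lexicographic representation of subcubes

For a point $y$ of a polytope $K'\subseteq\mathbb R^F$, let $Z(y)=\{i:y_i=0\}$. Let $V(y)$ be the direction space of the face having $y$ in its relative interior. Call $K'$ *transversal* if $V(y)$ projects onto $\mathbb R^{Z(y)}$ for every $y\in K'$. In that case, small moves within the face show that
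$$y\in K'\cap\overline O_z\quad\Longrightarrow\quad Q(z,Z(y))\subseteq L(K').\tag{4}$$

The first lemma removes degeneracy.

**Lemma 3.1.** *There are transversal polytopes $K^+$ and $K^-$ such that $L=L(K^+)\cap L(K^-)$ and $L(K^\pm)\subseteq\overline L(K)$.*

**Proof.** Choose a point of $K\cap O_z$ for each $z\in L$, and let $K_0\subseteq K$ be their convex hull. Put $K^\pm=K_0\pm v$.

For small $v$, the chosen points stay in their open orthants, and $K^\pm$ misses every closed orthant that the compact set $K_0$ misses. Hence $L\subseteq L(K^\pm)\subseteq\overline L(K)$. If $y+v$ and $y'-v$ lie in $O_z$ with $y,y'\in K_0$, then $(y+y')/2\in K\cap O_z$. This proves the intersection formula.

Consider all pairs of a face of $K_0$ and a set $Z\subseteq F$ such that the affine hull of the face does not project onto $\mathbb R^Z$. For each pair, require that neither $v_Z$ nor $-v_Z$ lie in that projection. This excludes finitely many proper affine subspaces of vectors $v$. Every remaining $v$ makes both polytopes transversal. □

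For a nonempty transversal polytope $K'$, put $K'_S=\{y\in K':y_S=0\}$ and
$$\mathcal S=\{S\subseteq F:K'_S\ne\emptyset\},\qquad \mathcal B=\{(S,j):S\in\mathcal S,\ j\in F\setminus S,\ S+j\notin\mathcal S\}.$$
The family $\mathcal S$ is closed under taking subsets.

The cardinality bound in the next lemma is known from the theory of lopsided sets [4,5]. The construction is a geometric form of the representation maps of [7,15]. We need in addition property (b), which comes from adapting the order to the direction $j$.

**Lemma 3.2.** *We have $|\mathcal S|\le|L(K')|$. Moreover, there are binary vectors $\xi(S)$, $S\in\mathcal S$, and $\xi(S,j)$, $(S,j)\in\mathcal B$, with the following properties whenever $Q(z,T)\subseteq L(K')$.*

*(a) Some $S\in\mathcal S$ satisfies $T\subseteq S$ and $\xi(S)\in Q(z,T)$.*

*(b) If $Q(z,T+j)\not\subseteq L(K')$, then some $(S,j)\in\mathcal B$ satisfies $T\subseteq S$ and $\xi(S,j)\in Q(z,T)$.*

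**Proof.** Let $\prec$ be a lexicographic order on $\mathbb R^F$, which compares the coordinates in some sequence, each in increasing or decreasing sense. Every nonempty polytope has a unique least point, and it is a vertex. By convexity, a locally least point is least.

*Construction.* For $S\in\mathcal S$, let $p$ be the least point of $K'_S$. Since $p$ is a vertex of $K'_S$, the projection $V(p)\to\mathbb R^S$ is injective. By transversality, $V(p)$ projects onto $\mathbb R^{Z(p)}$, where $Z(p)\supseteq S$. Hence $Z(p)=S$ and the projection is bijective.

For $i\in S$, let $g^i\in V(p)$ project to $\mathbf e_i$. Define the binary vector $\xi=\xi(S,\prec)$ by
$$\xi_i=1\iff\begin{cases}g^i\succ0&\text{for }i\in S,\\ p_i>0&\text{for }i\notin S.\end{cases}$$
Then $p\in\overline O_\xi$, so $\xi\in L(K')$ by (4).

*Injectivity.* Let $y\in K'\cap\overline O_\xi$ and $w=\sum_{i\in S}y_ig^i$. Then $w\succeq0$. For small $\varepsilon>0$, both $p+2\varepsilon(y-p)$ and $p-2\varepsilon w$ lie in $K'$, and their midpoint lies in $K'_S$. Thus $y-p\succeq w\succeq0$. So $p$ is the least point of $K'\cap\overline O_\xi$, and $\xi$ determines $S=Z(p)$. This gives $|\mathcal S|\le|L(K')|$.

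*Property (a).* By Lemma 2.2, the polytope $K''=K'_T\cap\overline O_z$ is nonempty. Let $p$ be its least point and $S=Z(p)\supseteq T$. All points of $K'_S$ near $p$ lie in $K''$, so $p$ is also the least point of $K'_S$.

The vector $\xi(S,\prec)$ agrees with $z$ outside $S$. For $i\in S\setminus T$, the point $p+\varepsilon(2z_i-1)g^i$ lies in $K''$ for small $\varepsilon>0$. Hence $(2z_i-1)g^i\succ0$, and the two vectors agree at $i$ as well. Therefore $\xi(S,\prec)\in Q(z,T)$. Using one fixed order to define $\xi(S)$ proves (a).

*Property (b).* For each $j$ and $s\in\{-1,1\}$, fix an order $\prec_{j,s}$ that first compares the values of $sy_j$. If $(S,j)\in\mathcal B$, then $y_j$ has a constant nonzero sign $s$ on $K'_S$, and we put $\xi(S,j)=\xi(S,\prec_{j,s})$.

Under the hypothesis of (b), repeat the argument for (a) with $\prec_{j,s}$, where $s=2z_j-1$. By (4) we have $j\notin S$, so $sp_j>0$. Since $p$ minimizes $sy_j$ on $K'_S$, this function is positive throughout $K'_S$. Hence $(S,j)\in\mathcal B$, and the vector obtained is $\xi(S,j)$. □

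Apply Lemma 3.2 to both $K^+$ and $K^-$. Each $S\in\mathcal S$ gives an *inner root* $(\xi(S),S)$ of weight $1/t$. Each $(S,j)\in\mathcal B$ gives a *boundary root* $(\xi(S,j),S)$ of direction $j$ and weight $3/f$. Roots from different indices or polytopes are regarded as distinct. We write a root $\rho$ as $(\xi_\rho,S_\rho)$ and its weight as $\omega_\rho$.

Say that $\rho$ *represents* $Q(z,T)$ if $\xi_\rho\in Q(z,T)$ and $T\subseteq S_\rho$. Lemmas 3.1 and 3.2 give:

> **(R)** Every subcube $Q(z,T)\subseteq L$ is represented by an inner root. If $Q(z,T+j)\not\subseteq L$, it is also represented by a boundary root of direction $j$.

We next bound the total weight, using standard estimates for monotone families (see [17]). Put
$$h(S)=\exp\big(3(|S|-f/2)/\sqrt f\big).$$
The mean of $h$ over all subsets of $F$ is
$$\cosh\big(3/(2\sqrt f)\big)^f\le\exp(9/8)<3.1.\tag{5}$$

**Lemma 3.3.** *The quantity $\Gamma=\sum_\rho\omega_\rho(1+h(S_\rho))$ is at most $100\,\varphi(m)$.*

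**Proof.** Consider one of the two polytopes and put $\mu=|\mathcal S|\le m$. The proportion of $k$-subsets of $F$ belonging to $\mathcal S$ is nonincreasing in $k$, whereas $h$ increases with $k$. Chebyshev's sum inequality and (5) give
$$\sum_{S\in\mathcal S}h(S)\le3.1\mu.$$

Count all pairs $(S,j)$ with $S\in\mathcal S$ and $j\notin S$, and subtract those with $S+j\in\mathcal S$. This gives $|\mathcal B|=\sum_{S\in\mathcal S}(f-2|S|)$. For $\lambda>0$, Jensen's inequality yields
$$\exp(\lambda|\mathcal B|/\mu)\le\frac1\mu\sum_{S\subseteq F}\exp(\lambda(f-2|S|))\le\frac{2^f}{\mu}\exp(f\lambda^2/2).$$
Optimizing over $\lambda$, we obtain $|\mathcal B|\le\mu\sqrt{2f\ln(2^f/\mu)}$.

The same count with weights gives
$$\sum_{(S,j)\in\mathcal B}h(S)=\sum_{S\in\mathcal S}h(S)\big(f-|S|-|S|\exp(-3/\sqrt f)\big)\le\sum_{S\in\mathcal S}h(S)\big(f-2|S|+3\sqrt f\big).$$
With $\alpha=(f/2-|S|)/\sqrt f$, we have $h(S)(f-2|S|)=2\sqrt f\,\alpha\exp(-3\alpha)\le\sqrt f$. The last sum is therefore at most $11\mu\sqrt f$.

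Since $t\ge\sqrt f/2$, this polytope contributes at most $(8.2+3\sqrt2+33)\varphi(\mu)\le50\,\varphi(m)$ to $\Gamma$. □

### 3.2. Construction of a fractional cover

Let $f_0$ be an absolute constant large enough for the estimates below. For $\xi\in\{0,1\}^F$ and $D\subseteq F$, define $q_{\xi,D}\in\mathbb R^L$ by
$$q_{\xi,D}(z)=\begin{cases}\binom{|D|}{|R|}^{-1}&\text{if }z=\xi^R,\ R\subseteq D,\ |R|\le t,\ Q(\xi,R)\subseteq L,\\ 0&\text{otherwise.}\end{cases}$$
This is the probability of reaching $z$ by an admissible chain of at most $t$ steps when the coordinates of $D$ are complemented in random order, starting from $\xi$.

**Lemma 3.4.** *Let $f\ge f_0$. There is a random construction of a vector $a\in\{0,1\}^F$, a set $L_0\subseteq L$, and finitely many pairs $(\xi_\rho,D_\rho)$ with weights $w_\rho>0$, such that:*

*(a) $|D_\rho|\ge f/5$, and $\xi_\rho$ differs from $a$ in every coordinate of $D_\rho$;*

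*(b) $\sum_\rho w_\rho\, q_{\xi_\rho,D_\rho}(z)\ge1$ for every $z\in L\setminus L_0$;*

*(c) $\mathbb E\big(|L_0|+\sum_\rho w_\rho\big)=O(\varphi(m))$.*

**Proof.** Enlarge every $S_\rho$ with fewer than $\lfloor f/2\rfloor$ elements to that size. This preserves (R) and at most doubles $\Gamma$.

For each $z\in L$ and each $T$ with $|T|<t$ and $Q(z,T)\subseteq L$, fix one inner root as in (R). Fix also one boundary root as in (R) for each $j$ with $Q(z,T+j)\not\subseteq L$. Call these roots the *witnesses* of $z$. There are at most $(f+1)^t$ of them.

Now choose $a$ uniformly at random, and put
$$D_\rho=\{i\in S_\rho:(\xi_\rho)_i\ne a_i\},\qquad\theta_\rho=1+\exp\frac{3(|S_\rho|+d(\xi_\rho,a)-f)}{\sqrt f},\qquad w_\rho=5\omega_\rho\theta_\rho.$$
Discard the roots with $|D_\rho|<f/5$, so that (a) holds. Let $L_0$ consist of those $z\in L$ that have a discarded witness or satisfy $d(z,a)>3f/5$.

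*Proof of (c).* By (5), $\mathbb E\theta_\rho\le1+3.1\,h(S_\rho)$. Lemma 3.3 then gives $\mathbb E\sum w_\rho=O(\varphi(m))$.

By Hoeffding's inequality [14], a sum of $s$ independent fair bits deviates from $s/2$ by at least $\alpha$ in a given direction with probability at most $\exp(-2\alpha^2/s)$. Since $|S_\rho|\ge\lfloor f/2\rfloor$, for $f\ge f_0$ we get
$$\Pr(z\in L_0)\le\big(1+(f+1)^t\big)\exp(-f/400)\le1/\sqrt f.$$
Hence $\mathbb E|L_0|\le\varphi(m)$.

*Proof of (b).* Fix $a$ and $z\in L\setminus L_0$. Let $J=\{i:z_i=a_i\}$ and $\zeta=|J|$. Then $\zeta\ge2f/5$, so $\zeta-t\ge f/3$.

Order $J$ at random, and let $T_s$ consist of the first $s$ elements. Either some $s<t$ satisfies $Q(z,T_s)\subseteq L$ and $Q(z,T_{s+1})\not\subseteq L$, or $Q(z,T_s)\subseteq L$ for all $s=0,\dots,t-1$. Taking expectations gives
$$1\le\sum_T\binom{\zeta}{|T|}^{-1}\left(\frac1t+\frac{\big|\{j\in J\setminus T:Q(z,T+j)\not\subseteq L\}\big|}{\zeta-|T|}\right),\tag{6}$$
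where $T$ ranges over the subsets of $J$ with $|T|<t$ and $Q(z,T)\subseteq L$.

For each $T$, charge the term with $1/t$ to its inner witness, and the term for each $j$ to its boundary witness of direction $j$. A root $\rho$ receives at most $\omega_\rho/\binom\zeta{|T|}$ from a given $T$.

Consider a root $\rho=(\xi,S)$ that receives a charge, and write $D=D_\rho$ and $z=\xi^R$. Every $T$ charged to $\rho$ satisfies $R\subseteq T\subseteq S\cap J$. On $J$, the vector $\xi$ differs from $a$ exactly in $R$. Consequently,
$$T\cap D=R,\qquad Q(\xi,R)\subseteq Q(z,T)\subseteq L,\qquad d(\xi,a)\ge f-\zeta.$$
Since $t/(\zeta-t)\le3/\sqrt f$, the last inequality implies
$$\frac{\binom{|S|}{|T|}}{\binom\zeta{|T|}}=\prod_{k=0}^{|T|-1}\Big(1+\frac{|S|-\zeta}{\zeta-k}\Big)\le\max\Big\{1,\exp\frac{3(|S|-\zeta)}{\sqrt f}\Big\}\le\theta_\rho.$$
The identity $\binom sk^{-1}=(s+1)\int_0^1\lambda^k(1-\lambda)^{s-k}\,d\lambda$ gives
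$$\sum_{\substack{T\subseteq S\\ T\cap D=R}}\binom{|S|}{|T|}^{-1}=(|S|+1)\int_0^1\lambda^{|R|}(1-\lambda)^{|D|-|R|}\,d\lambda=\frac{|S|+1}{|D|+1}\binom{|D|}{|R|}^{-1}.$$
As $z\notin L_0$, the root $\rho$ was not discarded, so this is at most $5q_{\xi,D}(z)$. The total charge on $\rho$ is thus at most $w_\rho q_{\xi,D}(z)$. Summing over $\rho$ in (6) proves (b). □

### 3.3. Passing to an integral cover

Independent sampling from the fractional cover may miss a constant proportion of $L$, which is too much. We therefore coordinate the steps of different chains. This is possible because every step moves towards $a$, so all chains that can reach a given vector can be made to do so at the same stage.

The tool is the dependent rounding of Gandhi et al. [11], with long alternating paths cut into short pieces as in [1,8]. We prove the form needed here.

**Lemma 3.5.** *Consider a bipartite graph with $M$ left vertices. Each edge $e$ carries a value $X_e\ge0$ and a vector $\psi_e$ with $\|\psi_e\|_2^2\le\varepsilon$. The values sum to 1 at each left vertex, and to $X(z)$ at a right vertex $z$. Then one can randomly select one edge at each left vertex, with indicator vector $Y$, and random numbers $\gamma(z)$, such that:*

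*(a) $\mathbb EY_e=X_e$ and $\mathbb E\gamma(z)=X(z)$;*

*(b) at least $\lfloor\gamma(z)\rfloor$ selected edges meet $z$;*

*(c) $\displaystyle\mathbb E\sum_z(\gamma(z)-X(z))^2+\mathbb E\Big\|\sum_e(Y_e-X_e)\psi_e\Big\|_2^2\le\Big(\frac1t+2t\varepsilon\Big)M.$*

**Proof.** Start with $Y=X$, and call $e$ fractional if $0<Y_e<1$. No left vertex meets exactly one fractional edge. So the fractional edges, if there are any, contain a cycle or a path joining two leaves on the right. Take this cycle or path if it has at most $2t$ edges. Otherwise take $2t$ consecutive edges of it, starting at a right vertex.

Alternately add and subtract $\eta$ along the edges taken. Here $\eta$ is one of the two extreme values that keep all $Y_e$ in $[0,1]$, with probabilities chosen so that its mean is zero. The sums at left vertices are preserved and at least one edge becomes integral. Repeat until $Y$ is integral.

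Let $\gamma(z)$ follow the sum of $Y$ at $z$ until the first moment when $z$ meets at most one fractional edge, and freeze it then. At that moment $\lfloor\gamma(z)\rfloor$ edges at $z$ have value 1, and they never change again. This proves (b). All increments have conditional mean zero, which proves (a).

Consider a step using $k\le2t$ edges. It increases $\sum Y_e^2$ by $k\,\mathbb E\eta^2$ in conditional expectation. The final value of $\sum Y_e^2$ is $M$, so the expected sum of $k\eta^2$ over all steps is at most $M$.

The step changes $\sum Y_e\psi_e$ by a vector of squared norm at most $k^2\varepsilon\eta^2\le2t\varepsilon\cdot k\eta^2$. It changes $\gamma$ only if the cycle or path was shortened, because leaves are already frozen. In that case $k=2t$ and only the two ends are affected, so the squared change is at most $2\eta^2=k\eta^2/t$. Orthogonality of martingale increments proves (c). □

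**Theorem 3.6.** *For every convex set $K\subseteq\mathbb R^F$, the set $L(K)$ can be covered by $O\big(\varphi(|\overline L(K)|)\big)$ admissible chains.*

**Proof.** We may assume $L\ne\emptyset$. If $f<f_0$, chains with one element suffice, since $|L|\le\sqrt{f_0}\,\varphi(m)$. Otherwise, fix an outcome of Lemma 3.4 and put $W=\sum w_\rho$.

*Walkers.* Independently for each pair $(\xi_\rho,D_\rho)$, create $n_\rho\in\{\lfloor2w_\rho\rfloor,\lceil2w_\rho\rceil\}$ walkers, with $\mathbb En_\rho=2w_\rho$. Then $\operatorname{Var}n_\rho\le2w_\rho$.

A walker of the pair $(\xi,D)$ has a state $R\subseteq D$, initially empty, and position $\xi^R$. It will make $t$ steps, each adding an element of $D\setminus R$ to $R$. It *marks* its position whenever $Q(\xi,R)\subseteq L$. The positions marked by one walker, if any, form an admissible chain. Call $d(z,a)$ the *level* of $z$. By Lemma 3.4(a), each step lowers the level by one.

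For a walker in state $R$, define $\psi_R\in\mathbb R^L$ by
$$\psi_R(\xi^{R'})=\binom{|D\setminus R|}{|R'\setminus R|}^{-1}\quad\text{if }R\subsetneq R'\subseteq D,\ |R'|\le t,\ Q(\xi,R')\subseteq L,$$
with all other entries zero. With $r=|D\setminus R|\ge f/6$ and $f\ge f_0$, we have
$$\|\psi_R\|_2^2\le\sum_{k=1}^t\binom rk^{-1}\le\frac1r+t\binom r2^{-1}\le\frac7f.\tag{7}$$
If $|R|<t$ and $z$ is at least two levels below the walker, the identity $\frac kr\binom{r-1}{k-1}^{-1}=\binom rk^{-1}$ gives
$$\psi_R(z)=\frac1r\sum_{i\in D\setminus R}\psi_{R+i}(z).\tag{8}$$

*Initialization.* Let $s(z)$ be the number of walkers starting at $z$. We maintain a vector $G\in\mathbb R^L$, initially
$$G=\sum_\rho n_\rho\, q_{\xi_\rho,D_\rho}=s+\sum_{\text{walkers}}\psi_\emptyset.$$
Its mean $\overline G$ satisfies $\overline G(z)\ge2$ on $L\setminus L_0$, by Lemma 3.4(b). Each $q_{\xi_\rho,D_\rho}$ has squared norm at most $1+7/f\le2$. Hence initially $\mathbb E\|G-\overline G\|_2^2\le4W$.

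*Stages.* We perform stages $\ell=f-1,\dots,0$. Before stage $\ell$, every unfinished walker has level at most $\ell+1$, and
$$G(z)=s(z)+\sum_{\text{walkers}}\psi_R(z)\quad\text{for all }z\in L\text{ of level at most }\ell.\tag{9}$$

Form a bipartite graph whose left vertices are the $M_\ell$ unfinished walkers at level $\ell+1$. The right vertices are the members of $L$ at level $\ell$, together with dummy vertices. Give each walker one edge for each $i\in D\setminus R$, with value $1/|D\setminus R|$ and vector $\psi_{R+i}$. This edge ends at $\xi^{R+i}$ if $Q(\xi,R+i)\subseteq L$, and at a new dummy vertex otherwise. By (9), $G(z)=s(z)+X(z)$ at level $\ell$.

Apply Lemma 3.5 and let each of these walkers take its selected step. At level $\ell$, set $G(z)=s(z)+\gamma(z)$ permanently. At lower levels, add $\sum_e(Y_e-X_e)\psi_e$ to $G$. By (8), this establishes (9) for the next stage.

*Counting.* Conditionally on the past, the change of $G$ at stage $\ell$ has mean zero. By (7) and Lemma 3.5(c), its expected squared norm is at most
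$$(1/t+14t/f)M_\ell\le15M_\ell/t.$$
Each walker takes part in $t$ stages, and the expected number of walkers is $2W$. Therefore, at the end,
$$\mathbb E\|G-\overline G\|_2^2\le4W+30W=34W.$$

By Lemma 3.5(b), each $z\in L$ is marked at least $\lfloor G(z)\rfloor$ times. An unmarked $z\notin L_0$ thus has $G(z)<1$ and $\overline G(z)\ge2$. The expected number of such vectors is at most $34W$.

Take the chains of the walkers, and a one-element chain for each unmarked vector of $L$. This always covers $L$, and the expected number of chains is at most $36W+|L_0|$. Averaging over the outcome of Lemma 3.4 gives an expected number $O(\varphi(m))$. In particular, some outcome meets this bound. □

## 4. Convergent Scatter Search with few star paths

We now use the endpoints of the segments in Lemma 2.3 as reference points. The cut region $P$ stays fixed throughout the search.

### 4.1. Two variants of convergent scatter search

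Both variants use the following operation. To *evaluate* an admissible chain for $K_u$, construct its segment in $P_u$ and generate the star path. For each vector $z$ on it, solve the linear program obtained from (1) by fixing $x_I=z$, and update the incumbent. These linear programs are never unbounded, because the relaxation has an optimum.

**Algorithm 1.** Convergent Scatter Search by coordinated chains

```
for each u such that L(K_u) is nonempty do
    Cover L(K_u) by the random construction of Theorem 3.6;
    Evaluate each chain of the cover;
end for
return the incumbent, or "infeasible" if there is none;
```

The construction is a finite computation. The set $L(K_u)$ and its representative points are obtained from Lemma 2.5. A suitable $v$ in Lemma 3.1 is found by testing rational vectors, and the least points in Lemma 3.2 by successive linear programs. The weights $w_\rho$ may be replaced by rational upper bounds within a factor of two.

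Algorithm 1 stores $L(K_u)$, so it may need exponential memory. The second variant avoids this.

**Algorithm 2.** Convergent Scatter Search in polynomial space

```
Choose a uniformly random ordering i_1, ..., i_f of F;
Search depth first over partial 0-1 assignments, fixing the coordinates
of I \ F first and then i_f, ..., i_1. At each node:
    if no tie-free rounding of P extends the assignment then
        Backtrack;
    else if I \ F is fixed and all completions are tie-free roundings then
        Partition the completions by Lemma 2.4;
        Evaluate each chain and backtrack;
    else
        Branch on the next coordinate;
return the incumbent, or "infeasible" if there is none;
```

### 4.2. Convergence proof and optimality of the bound

The first theorem applies to any convex region. In particular, it applies both to the sections of cones in [18, Theorem 4.2] and to the whole cut region.

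**Theorem 4.1.** *Let the base point $x^*$ have $f\ge1$ fractional binary coordinates. Let $P$ be a nonempty convex set whose binary coordinates lie in $[0,1]$, and put $\nu=|\delta(x^*,P)|$. There is a family of at most*
$$C\,\nu\sqrt{\frac{1+\ln(2^n/\nu)}f}\ \le\ C\,\frac{2^n}{\sqrt f}$$
*segments in $P$ whose star paths have union exactly $\delta^\circ(x^*,P)$. Here $C$ is an absolute constant.*

**Proof.** Put $m_u=|\overline L(K_u)|$. By (3), $\sum_um_u=\nu$. Apply Theorem 3.6 and Lemma 2.3 to each $K_u$, and lift the segments to $P_u$. Concavity and monotonicity of $\varphi$ give
$$\sum_u\varphi(m_u)\le2^{n-f}\varphi(\nu/2^{n-f})=\Phi\le2^{n-f}\varphi(2^f)=2^n/\sqrt f.\tag{10}$$
This proves the theorem and the inequality in (2). □

The restriction to tie-free roundings is necessary for general convex sets. Suppose $F=I$, $P=\prod_j[x^*_j,1]$ and ties are rounded to 0. Then all $2^n$ vectors occur, while a segment gives at most three.

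**Theorem 4.2.** *Under the assumptions of Section 1, Algorithms 1 and 2 terminate with an optimal solution of (1), or correctly report infeasibility. If the cut region $P$ is nonempty, let $\nu=|\delta(x^*,P)|$ and define $\Phi$ by (2). Then:*

*(a) Algorithm 1 generates $O(\Phi)$ star paths in expectation.*

*(b) Algorithm 2 generates $O((1+\ln f)\Phi)$ star paths in expectation. For every ordering, it produces each member of $\delta^\circ(x^*,P)$ exactly once, and runs with polynomial space and polynomial delay.*

**Proof.** Both algorithms are finite and evaluate every member of $\delta^\circ(x^*,P)$. Correctness follows from Lemma 2.1. Part (a) follows from the proof of Theorem 3.6 and (10).

In Algorithm 2, call a node *full* if its completions are partitioned into chains there. The subcubes of the full nodes partition $\delta^\circ(x^*,P)$. The tree has depth at most $n$, and every node that is not rejected is full or has a full descendant. Lemmas 2.4 and 2.5 therefore give the claims on space and delay.

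To count the chains, fix $u$ with $L=L(K_u)\neq\emptyset$, and use the roots of Section 3.1 for $K=K_u$. Put $T_r=\{i_1,\dots,i_r\}$. By Lemma 2.4, the full nodes of dimension $r\ge t$ produce at most $2|L|/t\le4\varphi(m_u)$ chains in total.

A full node of dimension $r<t$ is a subcube $Q(z,T_r)\subseteq L$. Its parent is not full, so $Q(z,T_{r+1})\not\subseteq L$. By (R), it is represented by a boundary root of direction $i_{r+1}$. Distinct full nodes of dimension $r$ have distinct roots, because their subcubes are disjoint.

For a boundary root $\rho$ of direction $j$,
$$\Pr(T_r\subseteq S_\rho,\ i_{r+1}=j)\le\Big(\frac{|S_\rho|}f\Big)^r\frac1{f-r}\le2^{-r}\omega_\rho\big(1+h(S_\rho)\big).$$
Here we used $f-r\ge f/3$ and
$$(2|S_\rho|/f)^r\le\exp\big(2r(|S_\rho|-f/2)/f\big)\le1+h(S_\rho).$$
The expected number of full nodes of dimension $r$ is thus at most $2^{-r}\Gamma$. They produce at most $2\Gamma/(r+1)$ chains in expectation. Summing over $r<t$ and applying Lemma 3.3 gives $O((1+\ln f)\varphi(m_u))$. Now (10) proves (b). □

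We next show that Theorem 4.1 is sharp for cut regions, even when only the feasible roundings have to be generated.

**Theorem 4.3.** *Let $2\le f\le n$ and $1\le k\le f/2$ be integers. Consider the program*
$$\begin{array}{ll}\text{minimize}&-\sum_{j\le f}x_j+\sum_{j>f}x_j\\[2pt] \text{s.t.}&f^2x_i+\sum_{j\le f}x_j\le f^2+k,\quad i=1,\dots,f\\[2pt] &x\in\{0,1\}^n,\end{array}\tag{11}$$
*with the cut $\sum_{j\le f}x_j\le k$. Its LP optimum is unique and has $f$ fractional coordinates. Its cut region $P$ has $\nu=2^{n-f}\sum_{i\le k}\binom fi$ roundings. Every family of segments in $P$ whose star paths contain all feasible members of $\delta(x^*,P)$ has size at least*
$$\frac14\,2^{n-f}\binom fk=\Omega(\Phi).$$
*For $k=\lfloor f/2\rfloor$, this is $\Omega(2^n/\sqrt f)$.*

**Proof.** Adding the $f$ constraints shows that the unique LP optimum has $x_i^*=1-\eta$ for $i\le f$ and $x^*_i=0$ for $i>f$, where
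$$\eta=\frac{f-k}{f^2+f},\qquad 0<k\eta<\frac14.$$
The cut is valid, since the $i$th constraint reduces to it when $x_i=1$. It is violated by $x^*$, and
$$P=\Big\{y\in[0,1]^n:\sum_{j\le f}y_j=k\Big\}.$$

Since $(k+1)(1-\eta)>k$, a rounding has at most $k$ ones in $F$. Conversely, let $U\subseteq F$ with $|U|\le k$. Set $y_i=1$ on $U$, and $y_i=(k-|U|)/(f-|U|)\le1/2$ on $F\setminus U$. The ones of the resulting rounding in $F$ are exactly $U$, and the other coordinates can be chosen freely. This gives the value of $\nu$. All these roundings are feasible.

Suppose $y\in P$ has a rounding whose ones in $F$ form a set $U$ of size $k$. Then $y_i\ge1-\eta>3/4$ on $U$, and $y_i\le k\eta<1/4$ on $F\setminus U$. Suppose three points $y$, $(1-\lambda)y+\lambda y''$ and $y''$, with $0\le\lambda\le1$, gave distinct such sets $U,U',U''$. An index in $U'\setminus U$ would force $\lambda>2/3$, and an index in $U'\setminus U''$ would force $\lambda<1/3$. Hence a segment gives at most two such sets.

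The rounding of the coordinates outside $F$ is constant on the relative interior of a segment. Counting the two endpoints separately, a star path contains at most four of the $2^{n-f}\binom fk$ vectors with $k$ ones in $F$. This proves the lower bound on the number of segments.

It remains to compare this bound with $\Phi=2^{n-f}\varphi(\beta)$, where $\beta=\sum_{i\le k}\binom fi$. Put $r=f/2-k+\sqrt f$. Comparison with a geometric series gives $\beta/\binom fk\le f/(f-2k+1)$. The ratio $\beta/\binom fk$ increases with $k$, so it is also at most $2^f/\binom f{\lfloor f/2\rfloor}=O(\sqrt f)$. Thus
$$\beta=O\Big(\frac fr\binom fk\Big).$$

Moreover, $1+\ln(2^f/\beta)=O(r^2/f)$. This is immediate if $r\ge f/4$. If $r<f/4$, Stirling's formula shows that each of the at least $\sqrt f$ terms $\binom fi$ with $k-\sqrt f<i\le k$ is at least $2^ff^{-1/2}\exp(-O(r^2/f))$, which gives the same estimate. Consequently $\varphi(\beta)=O(\beta r/f)=O\big(\binom fk\big)$. □

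### 4.3. Illustration

**Example 4.4.** Take $n=f=4$ and $k=2$ in (11). The constraints are $16x_i+\sum_jx_j\le18$, and $x^*=(0.9,0.9,0.9,0.9)$. The cut region is the octahedron $\{y\in[0,1]^4:\sum_jy_j=2\}$. Its roundings are the 11 vectors with at most two ones.

With the ordering $(1,2,3,4)$, Algorithm 2 finds the full nodes
$$(*,*,0,0),\quad(*,0,1,0),\quad(0,1,1,0),\quad(*,0,0,1),\quad(0,1,0,1),\quad(0,0,1,1),$$
where $*$ denotes a free coordinate. It uses two star paths for the first node and one for each of the others, so it stops after seven.

The six optimal solutions require at least three star paths, since a segment gives at most two of them. The following three segments generate all 11 roundings.

| $y'$ | $y''$ | Star path |
|---|---|---|
| $(1,0.95,0.05,0)$ | $(0.05,0,1,0.95)$ | 1100, 1000, 0000, 0010, 0011 |
| $(0,1,0.05,0.95)$ | $(0.95,0.05,1,0)$ | 0101, 0100, 0000, 0010, 1010 |
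| $(0.95,0,0.05,1)$ | $(0,0.95,1,0.05)$ | 1001, 0001, 0000, 0010, 0110 |

## 5. Conclusions

For $2\le f\le n$, the worst-case number of segments of a cut region needed to generate its tie-free roundings is $\Theta(2^n/\sqrt f)$. The upper bound holds for arbitrary convex regions and improves when the region has few roundings. It is met in expectation by a finitely convergent scatter search, and up to a logarithmic factor by a variant with polynomial space and delay. The constant in our proof is large, so the first variant is mainly of theoretical interest.

The lower bound concerns methods that generate all feasible roundings by segments inside the region. It does not apply to methods that prune with the objective function or extend their lines beyond the region. It remains open whether the logarithmic factor can be removed while keeping polynomial space and delay, and what the best constant in Theorem 4.1 is.
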